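# THE COST OF LOOK-AHEAD IN ROLLING DIFFUSION DATA ASSIMILATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rolling Diffusion Data Assimilation (RDA) filters by repeatedly re-noising and denoising a window that contains $W$ partially noised future frames. With exact scores and infinitely many passes, $W$ has no effect on the answer. We ask how many passes the future frames cost. For uniformly hyperbolic dynamics, we show that the number is $\exp(\Theta(W^{2/3}))$. With fewer passes, RDA ignores its observations and outputs the climatology. With more, it outputs the true filtering distribution. For linear expanding circle maps and cat maps, the transition is sharp, with a constant given by the Lyapunov exponent, the minimum distance between orbits, and the slope of the noise schedule. The lower bound also covers gradient guidance of any polynomial strength. Under nondegenerate model noise, by contrast, the threshold is $W^2$. Consequently, a slightly wrong prior can recover the true filter with a polynomial number of passes while the correct prior cannot.

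## 1 INTRODUCTION

Filtering estimates the present state of a dynamical system from the observations received so far. Its target at time $n$ is
$$\pi_n=p(x_n\in\cdot\mid y_{1:n}).$$
Diffusion models provide priors over trajectories that can be conditioned on such data (Rozet & Louppe, 2023; Jia et al., 2026). RDA (Anonymous, 2026) does this online with a rolling diffusion model (Ruhe et al., 2024). Its window holds $H$ past frames, the current frame, and $W$ future frames whose noise grows with lead time. At each time, it performs $K$ conditional denoising passes and then commits the current frame.

The existing analysis shows that the committed frame has law $p(x_n\in\cdot\mid y_{n-H:n})$ in the limit $K\to\infty$. This limit does not involve $W$. At finite $K$, however, the future frames are part of the denoiser's input, and it treats them as evidence even though they are its own forecast. In a chaotic system, a rough view of the future determines the present very precisely, and a new observation must compete with that precision.

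We therefore ask **how many passes are needed before the observations affect the output, as a function of the look-ahead $W$**. The answer for hyperbolic dynamics is a **stretched exponential with exponent $2/3$** (Theorem 1). Polynomially long records and polynomially strong guidance do not remove this barrier (Theorem 2), but model noise does (Theorem 3).

## 2 PRELIMINARIES

Throughout, $b=W^{2/3}$ and $j_+=\max(j,0)$. The constants $c,C>0$ may change between lines and never depend on $W$, $H$ or $K$.

### 2.1 Data assimilation

States lie in a compact set $\mathsf X\subset\mathbb R^d$. The trajectory $x=(x_j)_{j\in\mathbb Z}$ has a stationary law $\mu$, whose one-frame marginal $\pi_0$ is the *climatology*. Observations $y_{1:N}$ are fixed data. Their likelihoods $\ell_i$ are positive, and each $\log\ell_i$ is $G$-Lipschitz on $\mathsf X$. The filter $\pi_n$ is the law of $x_n$ under
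$$\mu_n(\mathrm dx)\propto\prod_{i=1}^n\ell_i(x_i)\,\mu(\mathrm dx).$$

### 2.2 Rolling diffusion data assimilation

Let $\sigma(t)$ be the noise-to-signal ratio at diffusion time $t$.

**Assumption 1 (Schedule).** *The function $\sigma$ is $C^1$ on $[0,1)$, with $\sigma(0)=0$, $s:=\sigma'(0)>0$ and $\sigma(1)=\sigma(1^-)=\infty$. Moreover, $\inf_{(0,1)}\sigma'/\sigma>0$.*

The cosine and rectified schedules of Anonymous (2026) satisfy this once their endpoint cutoffs are removed. Their slopes are $s=\pi/\sqrt2$ and $s=1$.

**Windows.** Within a cycle, we index frames relative to the present, so that $x_0$ is the current frame. Set
$$\tau_j=\sigma\Big(\frac{j_+}{W+1}\Big),\qquad \sigma_j=\sigma\Big(\frac{j_++1}{W+1}\Big),\qquad v_j^2=\sigma_j^2-\tau_j^2 .$$
The denoised window $U$ and the noisy window $Z$ are
$$U_j=x_j+\tau_j\zeta_j\quad(-H\le j\le W),\qquad Z_j=U_j+v_j\zeta'_j\quad(-H\le j<W),\tag{1}$$
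where $\zeta_j,\zeta_j'$ are independent standard Gaussians. The last noisy frame carries no information and is omitted. Assumption 1 gives
$$\sigma_j\ge c(1+j_+)/W,\qquad v_j\ge c/W,\qquad \tau_j^2/\sigma_j^2\le1-c/W,\tag{2}$$
and $\sigma_j\sim s(1+j_+)/W$ when $j_+=o(W)$.

**Assimilation cycle.** At time $n$, RDA draws $U$ from its exact conditional law given $Z$ and the available observations among $y_{n-H:n}$. It re-noises $U$ by (1) and repeats the draw, for $K$ passes in total. It then commits $\hat x_n=U_0$, drops the oldest frame, adds noise of level $\sigma_0$ to the remaining clean frames, and shifts by one. Since $\tau_{j+1}=\sigma_j$ for $j\ge0$, the result is the next noisy window.

We draw the first noisy window from the prior, so there is no initialization error. The *unguided run* is the same procedure without observations. Its windows have the prior law at every pass.

**Guidance.** Implementations replace the conditional draw by the reverse SDE with the term $\beta(\nabla\bar x)^\top r$ added to the prior score. Here $\beta$ is the guidance strength, $\bar x$ is the denoiser's mean for the observed frames, and $r$ is a residual depending on the diffusion time and the noisy window. Both DPS (Chung et al., 2023) and MMPS (Rozet et al., 2024) have this form. By *guided RDA* we mean this continuous-time procedure with the exact prior score and any measurable $r$ satisfying $|r|\le GN$.

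### 2.3 Chaotic dynamics

**Assumption 2 (Uniform hyperbolicity).** *We have $x_{j+1}=Tx_j$, and one of the following holds.*

*(a) $T$ is a $C^2$ expanding map of a closed connected manifold $\mathsf X$, and $\pi_0$ is its absolutely continuous invariant measure.*

*(b) $\mathsf X$ is an infinite, topologically mixing, uniformly hyperbolic attractor of a $C^2$ diffeomorphism $T$, and $\pi_0$ is its Sinai–Ruelle–Bowen measure.*

All manifolds are smoothly embedded in $\mathbb R^d$. Let $\Omega$ be the compact set of two-sided orbits. Orbits that stay close for a long time are exponentially close (Bowen, 1975). Precisely, there are $\delta,\lambda>0$ such that
$$|x_0-x_0'|\le C\sum_j e^{-\lambda|j|}\,\mathbf 1\{|x_j-x'_j|\ge\delta\},\qquad x,x'\in\Omega,\tag{3}$$
where the sum is restricted to $j\ge0$ in case (a). Define the minimum distance $\Delta$ between orbits and the constant $\kappa$ by
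$$\Delta^2=\inf_{x\ne x'\in\Omega}\ \sum_{j\in\mathbb Z}|x_j-x_j'|^2,\qquad \kappa=\frac32\Big(\frac{\lambda\Delta}{s}\Big)^{2/3}.\tag{4}$$
By (3), $\Delta\ge\delta$. It is finite because these systems have *homoclinic pairs*, that is, distinct orbits that approach each other exponentially in both time directions.

**Linear maps.** By a *linear map* we mean $\theta\mapsto A\theta \bmod 1$, where either $A\ge2$ is an integer or $A\in SL_2(\mathbb Z)$ has $|\operatorname{tr}A|>2$ (a cat map). Each angle is embedded as $e^{2\pi i\theta}\in\mathbb R^2$. For these maps, (3) holds with $\lambda$ equal to the positive Lyapunov exponent, and we use that value.

## 3 RESULTS

### 3.1 A stretched-exponential threshold

**Mechanism.** We first explain the exponent informally. For a pass to move the current frame by $e^{-\lambda w}$ in an unstable direction, the new orbit must separate visibly from the old one near lead time $w$. The cheapest way is to separate briefly and then rejoin. The noise at that lead time is about $sw/W$, so the denoiser makes this switch with probability about $\exp(-\Delta^2W^2/(8s^2w^2))$. Early switches are rare, and late switches barely move the present. The mean squared displacement is governed by the best compromise:
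$$\min_{w>0}\Big\{2\lambda w+\frac{\Delta^2W^2}{8s^2w^2}\Big\}=\kappa W^{2/3},\qquad\text{attained at}\quad w_*=\Big(\frac{\Delta^2W^2}{8s^2\lambda}\Big)^{1/3}.\tag{5}$$

**Theorem 1.** *Under Assumptions 1 and 2, there is a finite $\bar\kappa$, depending only on the dynamics and the schedule, with the following properties. Fix $y_{1:N}$, $n\le N$ and $\varepsilon>0$, and let $W\to\infty$ with $H\ge W$.*

*(i) If $K\le\exp((\kappa-\varepsilon)W^{2/3})$, then $\|\mathrm{Law}(\hat x_n)-\pi_0\|_{\rm TV}\to0$.*

*(ii) If $K\ge\exp((\bar\kappa+\varepsilon)W^{2/3})$, then $\|\mathrm{Law}(\hat x_n)-\pi_n\|_{\rm TV}\to0$.*

*(iii) For linear maps, one can take $\bar\kappa=\kappa$.*

*Parts (ii) and (iii) need only $H\ge N$.*

*Proof.* See Appendix B for (i) and Appendix C for (ii) and (iii). □

No observation is truncated here, and the scores are exact. The failure in (i) comes entirely from the information that the window retains between passes.

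### 3.2 Long records and strong guidance

One might hope that observations take effect after the window has turned over, or that stronger guidance compensates for having few passes. The next bound excludes both at every polynomial scale.

**Theorem 2.** *Under Assumptions 1 and 2, let the data and all parameters depend on $W$, with $\log N=o(W^{2/3})$ and $G\le W$. In case (a), let $H\ge1$ be arbitrary and set $\kappa_*=\kappa$. In case (b), suppose that $H\ge N+hW^{2/3}$ for a fixed $h>0$, and set $\kappa_*=\min(\kappa,2\lambda h)$. Let $P$ and $Q$ be the laws of $\hat x_{1:N}$ under the unguided run and guided RDA. Then*
$$\mathrm{KL}(P\,\|\,Q)\le\beta^2K\exp\big(-(\kappa_*-o(1))W^{2/3}\big).$$
*The same bound, with $\beta=1$, holds for RDA with exact conditioning.*

*Proof.* See Appendix B. □

### 3.3 Model noise

**Theorem 3.** *Under Assumption 1, let $\mu$ be a stationary Markov chain on a closed connected manifold, with transition density between two positive constants. Fix $y_{1:N}$ and $n\le N$, and let $W\to\infty$ with $H\ge N$. In total variation,*
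$$\mathrm{Law}(\hat x_n)\to\begin{cases}\pi_0&\text{if }K/W^2\to0,\\ \pi_n&\text{if }K/W^2\to\infty.\end{cases}$$

**Corollary 1 (A wrong prior can do better).** *Let the true dynamics be a linear map, fix $y_{1:N}$, and let $H\ge W$. Suppose that $K/W^2\to\infty$ and $\log K=o(W^{2/3})$. With the true prior, $\mathrm{Law}(\hat x_n)\to\pi_0$. There is a sequence $q_W\to0$ such that, with the prior*
$$\theta_{j+1}=A\theta_j+q_W\xi_j \bmod 1,\qquad \xi_j\sim\mathcal N(0,I)\text{ independent},$$
*$\mathrm{Law}(\hat x_n)$ converges to the filter $\pi_n$ of the true deterministic system. Both limits hold in total variation.*

*Proof.* Both statements are proved in Appendix D. □

## 4 RELATED WORKS

The closest work is Anonymous (2026), which introduces RDA, proves convergence as $K\to\infty$, and bounds the history truncation error under strong mixing. It notes that behavior at finite $K$ may depend on the window, but gives no rate. Morzfeld & Hodyss (2026) argue for conditioning on windows of past observations, and Moreau & Lelarge (2026) observe empirically that some diffusion filters are slow to correct their trajectories.

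Iterated noising and denoising is a data augmentation chain (Liu et al., 1994), known for isotropic noise as the proximal sampler (Lee et al., 2021). Chen et al. (2022) give rates under functional inequalities. Chen et al. (2026) bound the spectral gap from below for finite mixtures, using the overlap of the most distant components. Kang et al. (2026) study loss of ergodicity for such chains on hierarchical data. These results do not address a staircase of noise levels along an orbit, which is what produces (5).

Lalley (1999) and Lalley & Nobel (2006) show that expansiveness permits denoising of orbits under small bounded noise, while homoclinic pairs prevent consistent denoising under Gaussian noise. We use both ideas, and here the homoclinic ambiguity is what allows the sampler to move. Related trade-offs between small and gross errors arise in chaotic analog codes (Chen & Wornell, 1998; Merhav, 2023). Our other tools are the two-point method (Le Cam, 1973), path arguments (Diaconis & Stroock, 1991), a Hopf-type argument along unstable discs, and the stochastic localization form of diffusion (El Alaoui & Montanari, 2022).

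## 5 EXAMPLES

### 5.1 The doubling map

For $A=2$, the difference of two orbits is itself an orbit. If it is nonzero and the sum in (4) is finite, it must reach $0$. Its value $j$ steps before first doing so is an odd multiple of $2^{-j}$, and the choice $2^{-j}$ minimizes every term at once. Hence
$$\lambda=\log2,\qquad\Delta^2=\sum_{j\ge1}4\sin^2(\pi2^{-j})\approx6.789 .$$
The threshold constant is $\kappa\approx1.31$ for the cosine schedule and $\kappa\approx2.22$ for the rectified schedule.

### 5.2 Cat maps and history length

An invertible map can also move along its stable direction, which the history frames constrain. History therefore has a cost of its own.

**Proposition 1.** *For a cat map and $H\sim hW^{2/3}$ with $h>0$, conclusions (i) and (ii) of Theorem 1 hold with both constants replaced by $\min(\kappa,2\lambda h)$.*

*Proof.* Part (i) follows from Theorem 2, applied with any constant smaller than $h$, and Pinsker's inequality. Part (ii) is proved in Appendix C.3. □

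## 6 CONCLUSION

Future frames leave the limit of RDA unchanged, but reaching that limit takes $\exp(\Theta(W^{2/3}))$ passes for hyperbolic dynamics and order $W^2$ passes under nondegenerate model noise. In this sense, an exact model of deterministic physics can make a worse filter than a slightly noisy one.

The results have three main limitations. (1) They are asymptotic in $W$ and assume exact scores, so they do not predict the errors in the experiments of Anonymous (2026), where $W\le7$ and the systems are outside Assumption 2. (2) The upper bounds concern a fixed record, and the lower bound for invertible dynamics requires the history to cover the record. (3) For nonlinear maps, we determine the exponent $2/3$ but not the sharp constant.

## A DETAILS ON HYPERBOLIC DYNAMICS

Besides (3), we use two classical consequences of Assumption 2 (Bowen, 1975; Ruelle, 1976; Viana, 1997).

**Symbolic coding.** There is a mixing subshift of finite type and a continuous, shift-equivariant, almost everywhere one-to-one map from it onto $\Omega$, carrying a Gibbs measure $\nu$ to $\mu$. Orbits with the same symbol at time $j$ are less than $\delta$ apart at that time. For admissible concatenations of words, $\nu[uv]/(\nu[u]\nu[v])$ lies between two positive constants.

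**Unstable discs.** Some set of positive $\mu$-measure is a disjoint union of local unstable discs, each parametrized by the unit ball of $\mathbb R^k$, where $k\ge1$. In case (a), a disc is a small ball together with one branch of its backward orbits. These discs have the following properties.

- The conditional measures of $\mu$ have densities uniformly bounded below in the parameter.
- Frame $j$ is Lipschitz in the parameter, with constant $Ce^{\gamma j}$ for $j\le0$ and $Ce^{\Lambda j}$ for $j\ge0$. We may take $0<\gamma\le\min(\lambda,\Lambda)$.
- The uniform measure on any disc, advanced by $M$ time steps, converges weakly to $\mu$ as $M\to\infty$.

**Lemma 1 (Splices and paths).** *There is a constant $B$ with the following properties.*

*(a) For every integer $l$, there is a measurable map $(x,x')\mapsto x\oplus_lx'\in\Omega$, defined almost everywhere, that sends $\mu\otimes\mu$ to a measure at most $B\mu$. Its frame $j$ is within $Be^{-\gamma|j-l|}$ of $x_j$ for $j\le l$, and of $x'_j$ for $j\ge l$.*

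*(b) For every $M\ge1$, there is a random path $(X^t)_{t\in[0,1]}$ in $\Omega$ with $\mathrm{Law}(X^t)\le B\mu$. Its frame $j$ is Lipschitz in $t$, with constant $C_Me^{\gamma j}$ for $j\le0$ and $C_Me^{\Lambda j}$ for $j\ge0$. As $M\to\infty$, the law of $(X^0,X^1)$ converges weakly to $\mu\otimes\mu$.*

*Proof.* (a) By stationarity, take $l=0$. By mixing, there is $p$ such that any symbol at time $0$ can be joined to any symbol at time $p$. Fix one joining word for each pair. Concatenate the code of $x$ up to time $0$, the joining word, and the code of $x'$ from time $p$ onward. A cylinder $[uwv]$, with $w$ occupying times $1,\dots,p-1$, receives mass $0$ or $\nu[u]\nu[v]\le C\nu[uwv]$. This proves the bound on measures. The distance bounds follow from (3).

(b) Choose a disc according to $\mu$ conditioned on the union of the discs. Choose independent uniform parameters $a,a'$. Let $X^t$ be the orbit with parameter $(1-t)a+ta'$, advanced by $M$ steps. This parameter has density at most $2^k$ times the uniform density. The lower bound on conditional densities and stationarity give $\mathrm{Law}(X^t)\le B\mu$, with $B$ independent of $M$. The Lipschitz bounds are inherited from the disc. Given the disc, the endpoints are independent and each converges in law to $\mu$. Dominated convergence finishes the proof. □

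## B LOWER BOUNDS

Fix a cycle, and let $O\subset[-H,0]$ be the set of observed positions. Let $Z$ have its prior law, and let $X,X'$ be conditionally independent draws from $\mu(\cdot\mid Z)$. Each of $(X,Z)$ and $(X',Z)$ then has the law specified by (1). Set
$$D=\sum_{j\in O}|X_j-X'_j|.$$

### B.1 The effect of one pass

By the chain rule, $\mathrm{KL}(P\|Q)$ is at most a sum of $NK$ relative entropies, one for each pass. Each is averaged over the input of the *unguided* run, which has the prior law.

**Lemma 2.** *For any stationary $\mu$, a pass contributes at most $G^2\,\mathbb E[D^2e^{GD}]$ under exact conditioning, and at most $\beta^2G^2N^2\,\mathbb ED^2$ under guidance.*

*Proof.* Let $F$ be the log-likelihood of the observations in the window, so that $|F(X)-F(X')|\le GD$. Exact conditioning tilts the unguided kernel by $e^F$. By Jensen's inequality and exchangeability, its contribution is
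$$\mathbb E\log\mathbb E\big[e^{F(X')-F(X)}\,\big|\,Z,X\big]\le\log\mathbb E\cosh\big(F(X')-F(X)\big).$$
Now use $\log u\le u-1$ and $\cosh u-1\le u^2e^{|u|}$.

For guidance, let $\rho_j$ be the inverse noise variance of frame $j$, which increases during the pass. Let $Y_j$ be $\rho_j$ times that noisy frame. The conditional law of $x$ given $Y$ is proportional to
$$\exp\Big(\sum_j\big(\langle Y_j,x_j\rangle-\rho_j|x_j|^2/2\big)\Big)\mu(\mathrm dx).$$
In these coordinates, the unguided reverse SDE is
$$\mathrm dY_j=\mathbb E[x_j\mid Y]\,\mathrm d\rho_j+\mathrm dB_j,$$
where the $B_j$ are independent Brownian motions run with clocks $\rho_j$. Put $\bar x=\mathbb E[x_O\mid Y]$ and $\Gamma_j=\mathrm{Cov}(x_j,x_O\mid Y)$. Then $\nabla_{Y_j}\bar x=\Gamma_j^\top$, and guidance adds the drift $\beta\Gamma_jr\,\mathrm d\rho_j$.

Under the unguided law, $\bar x$ is a bounded martingale with $\mathrm d\bar x=\sum_j\Gamma_j^\top\mathrm dB_j$. The drifts are bounded, so Girsanov's theorem applies up to any time before the end of the pass. It bounds the relative entropy by
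$$\frac{\beta^2G^2N^2}{2}\,\mathbb E\int\sum_j\|\Gamma_j\|_{\rm F}^2\,\mathrm d\rho_j\le\frac{\beta^2G^2N^2}{2}\,\mathbb E\big|x_O-\mathbb E[x_O\mid Z]\big|^2\le\beta^2G^2N^2\,\mathbb ED^2,$$
where the first inequality follows from the Itô isometry. The relative entropy of the whole path is the supremum over these times. The output is a fixed measurable function of the path, namely the limit of $(Y_j/\rho_j)_j$, with a default value if no limit exists. □

### B.2 Two denoised samples almost agree

**Lemma 3.** *Under the hypotheses of Theorem 2, uniformly over cycles,*
$$\mathbb ED^2\le e^{-(\kappa_*-o(1))b},\qquad\text{and}\qquad\mathbb Ee^{qWD}\to1\ \text{ for every fixed }q>0.$$

*Proof.* Let $I_j=\mathbf 1\{|X_j-X_j'|\ge\delta\}$ and $a_j=e^{-\lambda\,\mathrm{dist}(j,O)}$. Summing (3) over $O$ gives
$$D\le C\sum_ja_jI_j,\qquad \sum_ja_j\le N+C.$$
We divide the sum into four ranges.

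**Range 1: $j<-H$.** These terms are absent in case (a). In case (b), their sum is at most $Ce^{-\lambda(H-N)}\le Ce^{-\lambda hb}$.

**Range 2: $-H\le j\le W^{1/4}$.** Let $J_j=\mathbf 1\{|Z_j-X_j|\ge\delta/2\}$, and define $J_j'$ in the same way from $X'$. Then $I_j\le J_j+J_j'$. The $J_j$ are independent. Since $\sigma_j\le CW^{-3/4}$, their means are at most $p_W=C\exp(-cW^{3/2})$. This range therefore has $L^2$ norm at most $2(N+C)\sqrt{p_W}$.

**Range 3: $W^{1/4}<j\le\kappa b/\lambda$.** Fix $\eta\in(0,1)$. The set $\{(x,x'):|x_0-x'_0|\ge\delta\}$ is compact. It is covered by the increasing open sets
$$\Big\{(x,x'):\sum_{|i|\le m}|x_i-x'_i|^2>(1-\eta)^2\Delta^2\Big\},$$
so one value of $m$ suffices. If $I_j=1$, then one of $X,X'$ is at distance at least $(1-\eta)\Delta/2$ from $Z$ on the block $[j-m,j+m]$. A Gaussian tail bound in the fixed dimension $(2m+1)d$ gives
$$\mathbb EI_j\le C_\eta\exp\Big(-\frac{(1-\eta)^3\Delta^2}{8\sigma_{j+m}^2}\Big).$$
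For large $W$, we have $\sigma_{j+m}^2\le(sj/W)^2/(1-\eta)$ throughout this range. By (5),
$$a_j^2\,\mathbb EI_j\le C_\eta e^{-(1-\eta)^4\kappa b}.$$
There are $O(b)$ such terms.

**Range 4: $j>\kappa b/\lambda$.** The sum is at most $Ce^{-\kappa b}$.

Minkowski's inequality proves the first claim, since $\eta$ is arbitrary.

For the second claim, Ranges 1, 3 and 4 contribute $o(1)$ to $qWD$ deterministically. For Range 2, put $t=CqW$. Cauchy–Schwarz, independence and the bound $e^{2ta_j}-1\le a_je^{2t}$ give
$$\mathbb Ee^{t\sum a_j(J_j+J_j')}\le\mathbb Ee^{2t\sum a_jJ_j}\le\exp\big((N+C)\,p_W\,e^{2t}\big)\to1.\qquad\square$$

### B.3 Proof of Theorem 2 and Theorem 1(i)

Any fixed power of $N$ or $G$ is at most $e^{o(b)}$. The guided case of Theorem 2 thus follows from Lemmas 2 and 3. For exact conditioning and fixed $q>1$, Hölder's inequality and $D^2\le e^{2D}$ give
$$\mathbb E[D^2e^{GD}]\le(\mathbb ED^2)^{1-1/q}\big(\mathbb Ee^{(q+2)WD}\big)^{1/q}.$$
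Since $q$ is arbitrary, Theorem 2 follows.

If $N$ is fixed and $H\ge W$, we may take $h$ large enough that $\kappa_*=\kappa$. Every committed frame of the unguided run has law $\pi_0$. Pinsker's inequality gives Theorem 1(i). □

## C UPPER BOUNDS

### C.1 Reduction to slowly varying functions

This subsection applies to any stationary $\mu$. For a noise profile $\vartheta=(\sigma_j)$ or $\vartheta=(v_j)$, define
$$\mathcal E_\vartheta(g)=\inf_\psi\mathbb E\Big(g(x)-\psi\big((x_j+\vartheta_j\xi_j)_{-H\le j<W}\big)\Big)^2,\qquad d_\vartheta(x,x')^2=\sum_{-H\le j<W}\frac{|x_j-x_j'|^2}{\vartheta_j^2}.$$
In the first expression, $x\sim\mu$ and the $\xi_j$ are independent standard Gaussians.

**Lemma 4 (Two-point bound).** *Let $X,X'$ be jointly distributed trajectories whose laws are at most $B\mu$, with $d_\vartheta(X,X')\le R$ almost surely. Then*
$$\mathbb E\big(g(X)-g(X')\big)^2\le CB(1+R)e^{R^2/8}\,\mathcal E_\vartheta(g).$$

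*Proof.* Let $p_x(z)$ be the Gaussian density of the noisy frames given $x$. If $d_\vartheta(x,x')\le R$, then
$$\int\min(p_x,p_{x'})\ge2\,\mathbb P\big(\mathcal N(0,1)>R/2\big)\ge\frac{c\,e^{-R^2/8}}{1+R}.$$
Multiply the inequality
$$(g(x)-g(x'))^2\le2(g(x)-\psi(z))^2+2(g(x')-\psi(z))^2$$
by $\min(p_x,p_{x'})(z)$ and integrate in $z$. On the right, bound the minimum by $p_x$ in the first term and by $p_{x'}$ in the second. Average over $(X,X')$ and minimize over $\psi$. □

Call a uniformly bounded sequence of functions $(g_W)$ *slow* if
$$\mathcal E_\sigma(g_W)=O(W/K)\qquad\text{and}\qquad\mathcal E_v(g_W)=O(1/K).$$

**Lemma 5 (Reduction).** *Fix $y_{1:N}$ and let $H\ge N$. Suppose that every weak $L^2(\mu)$ limit point of every slow sequence is constant. Then $\|\mathrm{Law}(\hat x_n)-\pi_n\|_{\rm TV}\to0$ for every $n\le N$.*

*Proof.* Let $\Pi_n$ be the law of $U$ at time $n$ when $x\sim\mu_n$. Since $H\ge N$, the cycle conditions on all of $y_{1:n}$. We show by induction that its final window has law within $o(1)$ of $\Pi_n$ in total variation.

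Advancing a window with law $\Pi_{n-1}$ gives the law of $Z$ at time $n$ under $x\sim\mu_{n-1}$. For $n=1$, this is the initial law. Markov kernels do not increase total variation, so it suffices to start cycle $n$ from this law. Equivalently, we draw $U$ with density $\varphi\propto1/\ell_n(U_0)$ relative to $\Pi_n$ and re-noise it.

With expectations under $x\sim\mu_n$, define $\mathcal Mf=\mathbb E[\mathbb E[f(U)\mid Z]\mid U]$. This Markov operator is self-adjoint on $L^2(\Pi_n)$, with spectrum in $[0,1]$. The final window has density $\mathcal M^K\varphi$. Put
$$f=\mathcal M^{2K}\varphi,\qquad\psi(Z)=\mathbb E[f(U)\mid Z],\qquad g_W(x)=\mathbb E[f(U)\mid x].$$
All three functions are bounded by $\|\varphi\|_\infty$, which does not depend on $W$. By self-adjointness,
$$\|\mathcal M^K\varphi-1\|^2=\langle\varphi-1,f\rangle=\int g_W\,\mathrm d(\mu_{n-1}-\mu_n).$$
The signed measure on the right has mass zero and a fixed bounded density relative to $\mu$. By weak compactness, the integral tends to zero if $(g_W)$ is slow. It remains to check that it is.

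The spectral theorem gives
$$\mathbb E(f(U)-\psi(Z))^2=\langle f,(I-\mathcal M)f\rangle\le\|\varphi\|^2\max_{0\le u\le1}u^{4K}(1-u)\le C/K.\tag{6}$$
Since $\mathrm d\mu_n/\mathrm d\mu$ is bounded below, the bound $C/K$ also holds for the same $f,\psi$ under $x\sim\mu$. We use that law from now on.

Condition on $(x,\zeta')$ in (1). The conditional mean of $f(U)$ is $g_W(x)$, and that of $\psi(Z)$ is a function of $(x_j+v_j\zeta'_j)_j$. Jensen's inequality gives $\mathcal E_v(g_W)\le C/K$.

Next, condition on $x$ alone. The random coordinates of $U$ have correlations $\tau_j/\sigma_j$ with the corresponding coordinates of $Z$, and these Gaussian pairs are independent. Expansion in Hermite polynomials and (2) give
$$\mathrm{Var}\big(\mathbb E[f\mid Z,x]\,\big|\,x\big)\le(1-c/W)\,\mathrm{Var}(f\mid x).$$
Therefore
$$\frac cW\,\mathbb E(f-g_W)^2\le\mathbb E\,\mathrm{Var}(f\mid Z,x)\le\mathbb E(f-\psi)^2\le\frac CK.$$
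The triangle inequality now gives $\mathcal E_\sigma(g_W)\le\mathbb E(g_W-\psi)^2\le CW/K$. □

### C.2 Proof of Theorem 1(ii)

Let $(g_W)$ be slow. Fix $M$, take the path of Lemma 1(b), and let $\tilde X\sim\mu$ be independent of it. Set $w=\lceil b\rceil$ and $L=\lceil e^{(\Lambda+1)w}\rceil$. Once $W$ is large enough that $C_M\le e^w$,
$$|X^t_j-X^{t+1/L}_j|\le e^{-\gamma(w-j)}\qquad\text{for all }j\le w.\tag{7}$$

We connect $X^0$ to $X^1$ in three stages. The first replaces the future by that of $\tilde X$, one frame at a time. The second moves along the path. The third restores the future of $X^1$:
$$\begin{aligned}
&X^0,\quad X^0\oplus_W\tilde X,\quad X^0\oplus_{W-1}\tilde X,\quad\dots,\quad X^0\oplus_w\tilde X,\\
&X^{1/L}\oplus_w\tilde X,\quad X^{2/L}\oplus_w\tilde X,\quad\dots,\quad X^1\oplus_w\tilde X,\\
&X^1\oplus_{w+1}\tilde X,\quad\dots,\quad X^1\oplus_W\tilde X,\quad X^1.
\end{aligned}$$
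There are at most $L+2W+2$ steps, and every term has law at most $B^2\mu$.

By Lemma 1(a) and (7), each pair of consecutive terms has an index $l\ge w$ such that their frames differ by at most $Ce^{-\gamma|j-l|}$ for all $j\le W$. Splitting the sum at $j=w/2$ and using (2), we bound their squared $d_\sigma$-distance by
$$CW^2e^{-\gamma w}+CW^2/w^2\le C_1b,$$
where $C_1$ does not depend on $M$. Lemma 4 and Minkowski's inequality give
$$\mathbb E\big(g_W(X^0)-g_W(X^1)\big)^2\le\frac{e^{(\bar\kappa+o(1))b}}{K},\qquad\bar\kappa:=2(\Lambda+1)+\frac{C_1}{8}.$$
This tends to zero under the hypothesis of (ii).

Let $g$ be a weak limit point of $(g_W)$. The linear map $g\mapsto g(X^0)-g(X^1)$ is bounded on $L^2(\mu)$, so $g(X^0)=g(X^1)$ almost surely, for every $M$. For continuous $g'$, it follows that
$$2\,\mathrm{Var}_\mu(g')=\lim_{M\to\infty}\mathbb E\big(g'(X^0)-g'(X^1)\big)^2\le4B\|g'-g\|^2_{L^2(\mu)}.$$
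Letting $g'\to g$ shows that $g$ is constant. Lemma 5 completes the proof. □

### C.3 Proof of Theorem 1(iii) and Proposition 1

For a linear map, $\Omega$ is the compact abelian group of orbits $\theta=(\theta_j)$. Its Haar measure is $\mu$, and distances between frames are translation invariant. Every nontrivial character has the form $\chi(\theta)=\exp(2\pi i\,k\cdot\theta_j)$ for some time $j$ and some nonzero integer vector $k$. By Lemma 5, it suffices to show that $\hat g_W(\chi)\to0$ for each such $\chi$ and each slow sequence.

For any $V\in\Omega$, apply Lemma 4 to the pair $(X,X+V)$ with $X\sim\mu$. Parseval's identity gives
$$|\chi(V)-1|^2\,|\hat g_W(\chi)|^2\le C(1+R)e^{R^2/8}\,\frac WK,\qquad R=d_\sigma(0,V).\tag{8}$$

**Moving along a homoclinic orbit.** Fix a small $\eta>0$. Choose a nonzero orbit $\theta$ whose total squared distance from the zero orbit is at most $(1+\eta)\Delta^2$. Then $\theta_j\to0$ as $j\to-\infty$, and the lifts of $\theta_j$ near $0$ obey the linear recursion exactly for all sufficiently negative $j$. Thus $\theta_j=\alpha^ju \bmod 1$, where $u\ne0$ is an eigenvector for the expanding eigenvalue $\alpha$, and $|\alpha|=e^\lambda$.

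Let $w=\lfloor w_*\rfloor$ and $V_j=\theta_{j-w}$. Frames with $j<(1-\eta)w$ contribute $O(W^2e^{-2\lambda\eta w})=o(1)$ to $R^2$. The other frames have $\sigma_j\ge(1-\eta-o(1))sw/W$. Hence, for large $W$,
$$R^2\le(1+C\eta)\frac{\Delta^2W^2}{s^2w^2}.$$

We also have $k\cdot u\ne0$. This is immediate on the circle, and it holds for cat maps because their eigenvectors have irrational slope. Consequently $|\chi(V)-1|\ge c_{\chi,\eta}\,e^{-\lambda w}$ for large $W$. Substituting into (8) and using (5),
$$|\hat g_W(\chi)|^2\le e^{(\kappa+C\eta+o(1))b}/K.$$
Choosing $\eta$ with $C\eta<\varepsilon$ proves Theorem 1(iii).

**Moving along the stable direction.** For a cat map, let $u'$ be an eigenvector for $\alpha^{-1}$, and set $V_j=W^{-1}\alpha^{-(j+H)}u' \bmod 1$. By (2), $R\le C$. For large $W$, we have $|\chi(V)-1|\ge c_\chi e^{-\lambda H}/W$. Therefore (8) gives
$$|\hat g_W(\chi)|^2\le C_\chi W^3e^{2\lambda H}/K.$$
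Taking the better of the two bounds proves part (ii) of Proposition 1. □

## D MODEL NOISE

### D.1 Proof of Theorem 3

**Few passes.** In the notation of Appendix B, $D$ is bounded and
$$D\le\sum_{j\in O}\big(|X_j-Z_j|+|X'_j-Z_j|\big).$$
Thus $\mathbb ED^2\le C\sigma_0^2\le C/W^2$. Lemma 2 gives $\mathrm{KL}(P\|Q)\le CK/W^2$, which proves the first limit.

**Many passes.** Let $K/W^2\to\infty$, and let $g$ be a weak limit point of a slow sequence. Fix an index $j$ and a smooth flow on $\mathsf X$. For $X\sim\mu$, let $X^t$ be obtained by moving frame $j$ along the flow for time $t\in[0,1]$.

The conditional density of one frame given all the others lies between positive constants. The flow has bounded Jacobians, so $\mathrm{Law}(X^t)\le C\mu$. Divide $[0,t]$ into $W$ equal steps. By (2), each step has $d_v$-length at most $C$. Lemma 4 and Minkowski's inequality give
$$\mathbb E\big(g_W(X^t)-g_W(X)\big)^2\le CW^2\mathcal E_v(g_W)\to0.$$
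Hence $g$ is invariant under every smooth flow acting on frame $j$. Finitely many vector fields span all tangent spaces, and $\mathsf X$ is connected, so $g$ almost surely does not depend on $x_j$.

The conditional law of any finite block, given the other frames, is equivalent to product volume. By Fubini's theorem, $g$ is therefore almost surely a function of $(x_j)_{|j|\ge M}$, for every $M$.

By Doeblin's theorem, the multistep transition densities converge uniformly to the stationary density, which is bounded below. For a bounded function $\phi$ of finitely many frames, this gives $\mathbb E[\phi\mid x_{-M},x_M]\to\mathbb E\phi$ uniformly. By the Markov property,
$$\mathbb E[g\phi]=\mathbb E\big[g\,\mathbb E[\phi\mid x_{-M},x_M]\big]\to\mathbb Eg\;\mathbb E\phi.$$
So $g$ is constant, and Lemma 5 gives the second limit. □

### D.2 Proof of Corollary 1

The statement about the true prior is Theorem 1(i). For fixed $q>0$, the perturbed chain satisfies the hypotheses of Theorem 3. RDA with that prior therefore converges to the corresponding filter $\pi_n^q$.

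The uniform law is stationary for every $q\ge0$, and the density of $\pi_n^q$ is proportional to $\mathbb E[\prod_{i=1}^n\ell_i(x_i)\mid\theta_n]$. Backward in time, $\theta_{i-1}$ is a uniformly chosen preimage of $\theta_i-q\xi_{i-1}$, with $\xi_{i-1}$ independent of $\theta_i$ and all later frames. Pair nearby preimages to couple this backward chain to the one with $q=0$. Since the $\ell_i$ are continuous and positive, the densities converge uniformly as $q\to0$. Thus $\pi_n^q\to\pi_n$ in total variation.

Finally, choose an increasing sequence $W_m\to\infty$ such that, for $q=1/m$ and all $W\ge W_m$, the output is within $1/m$ of $\pi_n^q$ for every $n\le N$. Set $q_W=1/m$ for $W_m\le W<W_{m+1}$. □
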